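# Sharp local stability thresholds for rank-truncated subspace iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-truncated subspace iteration computes several eigenvectors of a large matrix while storing each Ritz vector as a tensor train (TT). We ask whether it converges from nearby starting vectors when the wanted eigenvectors are exactly representable. It need not, because truncation feeds lower eigenvectors back into the errors of higher ones. We consider real symmetric matrices with simple wanted eigenvalues, and TT-SVD truncation to the exact ranks of the eigenvectors. In this setting we determine the worst-case local convergence factor of every polynomial filter evaluated by a truncated recurrence. For the Chebyshev filter of fixed degree $k\ge3$ and in the limit of small gaps, instability becomes possible when the ratio of the largest to the smallest gap exceeds $(1+\sec(\pi/k))^2$. Gaps are measured from the wanted eigenvalues to the damped interval. In the worst case, no polynomial filter keeps the usual square-root dependence on the smallest gap. Fourth-kind Chebyshev filters of limited degree are always locally convergent, and deflation inside the recurrence restores the classical rate. We also give partial results for overestimated ranks.

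## 1. Introduction

Consider the $m\ge2$ lowest eigenpairs

$$A\psi_j=\lambda_j\psi_j,\qquad \lambda_1<\dots<\lambda_m,\qquad \|\psi_j\|=1,$$

of a real symmetric matrix $A$ acting on $\mathbb R^{n_1\times\dots\times n_d}$. Suppose that the other eigenvalues lie in an interval $[a,b]$ with $a>\lambda_m$, and define the relative gaps

$$\gamma_j=\frac{2(a-\lambda_j)}{b-a},\qquad \gamma_1>\dots>\gamma_m>0 .$$

For small gaps, Chebyshev filtered subspace iteration needs $O(\gamma_j^{-1/2})$ matrix-vector products per vector to gain a digit in $\psi_j$ [14]. This count does not depend on $\lambda_1,\dots,\lambda_{j-1}$, since the Rayleigh–Ritz step removes errors along the other wanted eigenvectors.

When $d$ is large, the vectors must be compressed. Dektor, DelMastro, Ye, Van Beeumen and Yang [3] store each Ritz vector as a separate tensor train and truncate both inside the filter and after the Rayleigh–Ritz step. A related block power method in the canonical format appears in [8]. The theorems of [3] give tolerances on the truncation error under which one iteration makes progress. These tolerances are of the order of the gap times the current error. If the eigenvectors have low rank, the truncation error is indeed of the order of the current error, but the constant need not be small. It is therefore natural to ask whether exactly representable eigenvectors attract the iteration at all, and at what rate.

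We answer this question for TT-SVD truncation when the truncation ranks equal the ranks of the eigenvectors.

- The worst-case local convergence factor of any polynomial filter is given by a scalar min-max formula (Theorem 4.1). Unlike the classical factor, it depends on $\lambda_1$.
- For a fixed Chebyshev degree $k\ge3$ and small gaps, the worst-case stability threshold is $\gamma_1/\gamma_m=(1+\sec(\pi/k))^2$ (Theorem 4.2). It equals $9$ for $k=3$ and decreases to $4$.
- For any filter, the worst-case number of products per digit is at least of order $\sqrt{\gamma_1-\gamma_j}/\gamma_j$. This order is attained when $2\gamma_j\le\gamma_1\le3/4$ (Theorems 5.1 and 5.2).
- Deflating the other Ritz vectors inside the filter recovers the classical factor (Theorem 5.3).

Earlier analyses of inexact subspace iteration [1, 5, 7, 15] control the perturbations by their size. The low-rank eigensolver of Bachmayr, Krämer and Pfeffer [2] enforces tolerances by adapting the ranks, and represents several eigenvectors jointly. Here the ranks are fixed and the truncation errors are whatever TT-SVD produces. Linearization through tangent space projectors has been used for alternating least squares [12] and projected gradient descent [17]. What is new here is the interaction of this projector with the Rayleigh–Ritz step, and the solution of the resulting extremal problem. Limiting the filter degree to keep the filtered basis well conditioned goes back to Rutishauser [13]. The instability below occurs in exact arithmetic and for nearly orthonormal bases.

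Section 2 describes TT-SVD near a low-rank tensor. Section 3 states the iteration and computes its derivative. Section 4 proves the sharp bounds and then considers overestimated ranks. Section 5 discusses the cost and the two remedies.

## 2. Low-rank tensor representation

### 2.1. Tensor trains and TT-SVD

The $\mu$th unfolding of a tensor is the matrix whose rows are indexed by the first $\mu$ modes and whose columns are indexed by the others. The TT-rank $\boldsymbol r=(r_1,\dots,r_{d-1})$ lists the ranks of the unfoldings. The tensors of TT-rank $\boldsymbol r$ form a smooth manifold $\mathcal M_{\boldsymbol r}$; see [10].

The TT-SVD truncation $\mathfrak T_{\boldsymbol r}$ [11] replaces the $\mu$th unfolding by a best approximation of rank at most $r_\mu$, successively for $\mu=1,\dots,d-1$. Ties may be broken arbitrarily. We use the Frobenius norm for tensors and the spectral norm for operators, and $K^+$ denotes a pseudoinverse.

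### 2.2. Truncation near a low-rank tensor

**Lemma 2.1.** *Let $\phi$ be a nonzero tensor.*

*(a) If $\phi$ has TT-rank $\boldsymbol r$, then $\mathfrak T_{\boldsymbol r}$ is smooth near $\phi$. Its derivative at $\phi$ is the orthogonal projector onto the tangent space $T_\phi\mathcal M_{\boldsymbol r}$.*

*(b) If $\phi$ has TT-rank at most $\boldsymbol r$, then $\mathfrak T_{\boldsymbol r}(\phi+e)=\phi+\Pi e+O(\|e\|^2)$ for an orthogonal projector $\Pi$ that depends on $e$.*

Part (a) is known. Both parts are proved in Appendix A.

## 3. Filtered subspace iteration with rank truncation

We work with $B=((a+b)I-2A)/(b-a)$. Its wanted eigenvalues are $\beta_j=1+\gamma_j$, and its other eigenvalues lie in $[-1,1]$. Let $\mathcal W=\operatorname{span}\{\psi_1,\dots,\psi_m\}$, and let $Q$ be the orthogonal projector onto $\mathcal W^\perp$.

### 3.1. The iteration

A polynomial filter of degree $k$ is applied to $v$ through a truncated recurrence

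$$q_0=v,\qquad q_i=\mathfrak T_{\boldsymbol r}\Big(\alpha_iBq_{i-1}+\sum_{l<i}\alpha_{il}q_l\Big),\quad i=1,\dots,k. \tag{3.1}$$

Without truncation we would have $q_i=p_i(B)v$ for real polynomials $p_i$. We write $p=p_k$ and assume that $p_i(\beta_j)\neq0$ for all $i,j$. Every $p$ that is nonzero at the $\beta_j$ has such a recurrence. The Chebyshev polynomials $c_k$ correspond to $c_1=x$ and $c_{i+1}=2xc_i-c_{i-1}$. In [3] the product $Bq_{i-1}$ is also truncated before the sum is formed. All our results hold with or without this extra truncation.

**Algorithm 1.** One iteration of rank-truncated subspace iteration [3].

*Require:* unit tensors $v_1,\dots,v_m$ and truncation ranks $\boldsymbol r_1,\dots,\boldsymbol r_m$.

1. For each $j$, apply (3.1) to $v_j$ with rank $\boldsymbol r_j$, and set $z_j\gets q_k$.
2. Compute the unit Ritz vectors $y_1,\dots,y_m$ of $B$ in $\operatorname{span}\{z_1,\dots,z_m\}$. Order them by decreasing Ritz value, with $\langle y_j,v_j\rangle\ge0$.
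3. For each $j$, set $v_j\gets\mathfrak T_{\boldsymbol r_j}(y_j)/\|\mathfrak T_{\boldsymbol r_j}(y_j)\|$.

We allow a different rank for each vector, but all our examples use one common rank, as [3] does. The interval $[a,b]$ is held fixed. Except in Section 4.4, we make the following assumption.

**(E)** For each $j$, the eigenvector $\psi_j$ has TT-rank exactly $\boldsymbol r_j$.

### 3.2. The Rayleigh–Ritz step

We first recall how step 2 acts on small errors.

**Lemma 3.1.** *If $z_j=\psi_j+e_j$ and $\epsilon=\max_j\|e_j\|$ is small, then the Ritz vectors depend smoothly on the $z_j$, and $y_j=\psi_j+Qe_j+O(\epsilon^2)$.*

*Proof.* Collect the $\psi_j$, $z_j$ and $e_j$ as columns of $\Psi$, $Z$ and $E$. The span of $Z$ has the basis $\Psi+F$, where $F=QZ(\Psi^TZ)^{-1}=QE+O(\epsilon^2)$. In this basis the Gram matrix is $I+F^TF$, and the projected matrix is $\operatorname{diag}(\beta_j)+F^TBF$. Since the $\beta_j$ are distinct, the eigenvectors of this pencil are smooth and lie within $O(\epsilon^2)$ of the coordinate vectors. $\square$

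### 3.3. The linearized iteration

Let $\mathcal T_j=T_{\psi_j}\mathcal M_{\boldsymbol r_j}\cap\psi_j^\perp$. Denote the orthogonal projector onto $\mathcal T_j$ by $P_j$, and the compression of $B$ to $\mathcal T_j$ by $M_j=P_jB|_{\mathcal T_j}$.

**Theorem 3.2.** *Under (E), Algorithm 1 is a smooth map near its fixed point $(\psi_1,\dots,\psi_m)$. Its derivative on $\mathcal T_1\oplus\dots\oplus\mathcal T_m$ is block diagonal, with blocks*

$$J_j=\frac{P_jQ\,p(M_j)}{p(\beta_j)}.$$

*The spectral radius of $J_j$ is*

$$\rho_j=\frac{\|Q\,p(M_j)P_jQ\|}{|p(\beta_j)|}. \tag{3.2}$$

*Proof.* Let $v_j=\psi_j+\delta_j+O(\epsilon^2)$, with $\delta_j\in\mathcal T_j$ of size $O(\epsilon)$. The tangent space is the same at all nonzero multiples of $\psi_j$, and $B$ preserves $\psi_j^\perp$. Lemma 2.1(a) and induction in (3.1) give

$$q_i=p_i(\beta_j)\psi_j+p_i(M_j)\delta_j+O(\epsilon^2).$$

An extra truncation of $Bq_{i-1}$ changes nothing, since $P_j^2=P_j$. After scaling $z_j$ by $1/p(\beta_j)$, step 2 applies $Q$ to the first-order term, and step 3 applies $P_j$. This gives $J_j$. Finally, $(P_jQ)(Qp(M_j))$ has the same nonzero eigenvalues as the symmetric operator $Qp(M_j)P_jQ$. $\square$

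By the principle of linearized stability, the iteration converges locally with asymptotic factor at most $\max_j\rho_j$ if this number is less than $1$. If some $\rho_j>1$, the fixed point is unstable: there are arbitrarily close starting vectors whose iterates leave a fixed neighborhood of it.

## 4. Sharp bounds on the convergence factor

Without truncation, (3.2) gives the classical bound $\max_{[-1,1]}|p|/|p(\beta_j)|$. With truncation, $P_j$ can give the error a component along $\psi_1$. The filter amplifies this component. The next truncation moves part of it out of $\mathcal W$, where the Rayleigh–Ritz step cannot remove it. We show this in a small example before treating the general case.

### 4.1. A $4\times4$ example

Take $m=2$ and rank-one truncation on $\mathbb R^{2\times2}$, with matrix units $E_{il}$. Set

$$\psi_1=\frac{E_{21}+E_{22}}{\sqrt2},\qquad \psi_2=E_{11},\qquad \chi=\frac{E_{21}-E_{22}}{\sqrt2}.$$

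Let $B\psi_j=\beta_j\psi_j$, and let $B$ exchange $\chi$ and $E_{12}$. Both wanted eigenvectors have rank one, and the unwanted eigenvalues are $\pm1$. In the basis $(E_{12},E_{21})$ of $\mathcal T_2$,

$$M_2=\begin{pmatrix}0&1/\sqrt2\\1/\sqrt2&\beta_1/2\end{pmatrix},\qquad J_2=\frac{1}{c_k(\beta_2)}\begin{pmatrix}1&0\\0&1/2\end{pmatrix}c_k(M_2). \tag{4.1}$$

Since $2M_2^2=\beta_1M_2+I$, we have $c_2(M_2)=\beta_1M_2$ and $c_3(M_2)=\beta_1I+(\beta_1^2-1)M_2$. The spectral radius of a nonnegative matrix is at least each diagonal entry, so

$$\rho_2\ge\frac{\beta_1}{4\beta_2}\quad(k=1),\qquad\qquad \rho_2\ge\frac{\beta_1}{c_3(\beta_2)}\quad(k=3).$$

For $k=3$, $\beta_1=1.1$ and $\beta_2=1.01$, the classical factor is less than $0.917$. With truncation, $\rho_2>1.008$.

### 4.2. General polynomial filters

From now on write $\beta=\beta_1$ and $\gamma=\gamma_1$. For $\xi>1$ and $-1\le x<\beta$, define

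$$w_\xi(x)=1+\frac{x^2-1}{(\beta-x)(\xi+x)}=\frac1{\beta+\xi}\left(\frac{\beta^2-1}{\beta-x}+\frac{\xi^2-1}{\xi+x}\right). \tag{4.2}$$

This function is positive. It is at most $1$ on $[-1,1]$ and equals $1$ at $\pm1$. With the convention $1/w_\xi(\beta)=0$, put

$$\Gamma(p)=\inf_{\xi>1}\ \max_{-1\le x\le\beta}\frac{p(x)}{w_\xi(x)}\ \ge0 .$$

**Theorem 4.1.** *Under (E), for every $j$,*

$$\rho_j\le\rho_j^*:=\frac{\max\{\Gamma(p),\Gamma(-p)\}}{|p(\beta_j)|}.$$

*Conversely, fix the filter, the values $\beta_1>\dots>\beta_m>1$, an index $j\ge2$, an order $d\ge2$ and a TT-rank $\boldsymbol r$. For suitable mode sizes there is a matrix $B$ whose wanted eigenvectors all have TT-rank $\boldsymbol r$ and for which $\rho_j=\rho_j^*$.*

*Proof.* Let $\mathcal T$ be any subspace, with orthogonal projector $P$ and compression $M=PB|_{\mathcal T}$. For a unit vector $u=Qu$, define a positive measure $\nu$ by

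$$\int f\,d\nu=\langle Pu,f(M)Pu\rangle .$$

Its mass is at most $1$. By (3.2), $\rho_j|p(\beta_j)|$ is the maximum of $|\int p\,d\nu|$ over $u$ when $\mathcal T=\mathcal T_j$.

*Step 1: the upper bound.* If $\psi_1\in\mathcal T$, it is an eigenvector of $M$ orthogonal to $Pu$, and removing it from $\mathcal T$ leaves $\nu$ unchanged. So we may assume that the spectrum of $M$ lies in $[-1,\beta)$.

Let $K$ be either $\beta I-B$ or $\xi I+B$. Then $K$ is positive semidefinite, $u\perp\ker K$, and the compression $K_{\mathcal T}$ is invertible. The Galerkin variational principle gives

$$\langle Pu,K_{\mathcal T}^{-1}Pu\rangle=\max_{z\in\mathcal T}\big(2\langle u,z\rangle-\langle z,Kz\rangle\big)\le\langle u,K^+u\rangle . \tag{4.3}$$

Equality holds if $Kz=u$ has a solution in $\mathcal T$. Adding the two inequalities with the weights in (4.2), we obtain

$$\int w_\xi\,d\nu\le\langle u,w_\xi(B|_{\mathcal W^\perp})u\rangle\le1. \tag{4.4}$$

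Hence $\int p\,d\nu\le\Gamma(p)$. The same argument applies to $-p$.

*Step 2: an extremal subspace in $\mathbb R^3$.* Let $B=\operatorname{diag}(b_1,b_2,b_3)=\operatorname{diag}(\beta,1,-1)$ in the basis $f_1,f_2,f_3$, and let $Q=I-f_1f_1^T$. For any polynomial $p$ with $\Gamma(p)>0$, we find a line or plane $\mathcal T$ and a vector $u$ with $\int p\,d\nu=\Gamma(p)$.

For $x\in[-1,\beta)$, choose a unit vector $e_x$ with Rayleigh quotient $x$. Take it in $\operatorname{span}\{f_2,f_3\}$ if $x\le1$, and in $\operatorname{span}\{f_1,f_2\}$ otherwise. The line through $e_x$, with $u$ parallel to $Qe_x$, gives

$$\int p\,d\nu=p(x)\|Qe_x\|^2=p(x)\min\Big\{1,\frac{\beta-x}{\gamma}\Big\}. \tag{4.5}$$

Let $F_-(\xi)$ and $F_+(\xi)$ be the maxima of $\max\{p,0\}/w_\xi$ on $[-1,1]$ and on $[1,\beta]$. Both are continuous. By (4.2), $F_-$ is nonincreasing and $F_+$ is nondecreasing. Therefore, for every $\xi>1$,

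$$\min\{F_-(\xi),F_+(\xi)\}\le\Gamma(p)\le\max\{F_-(\xi),F_+(\xi)\}. \tag{4.6}$$

If $F_->F_+$ everywhere, letting $\xi\to\infty$ gives $\Gamma(p)=\max_{[-1,1]}p$. If $F_+>F_-$ everywhere, letting $\xi\to1$ gives $\Gamma(p)=\max_{[1,\beta]}p(x)(\beta-x)/\gamma$. In both cases a line attains $\Gamma(p)$, by (4.5).

Otherwise $F_-(\xi)=F_+(\xi)=\Gamma(p)$ for some $\xi$. Then there are points $-1\le x_-\le1\le x_+<\beta$ at which $p=\Gamma(p)w_\xi$. As in the converse of Cauchy's interlacing theorem [4], define $n\in\mathbb R^3$ by

$$n_i^2=\frac{(b_i-x_-)(b_i-x_+)}{\prod_{l\ne i}(b_i-b_l)} .$$

These numbers are nonnegative, they sum to $1$, and $n_1\ne0$. The compression $M$ of $B$ to the plane $\mathcal T=n^\perp$ has characteristic polynomial

$$\sum_in_i^2\prod_{l\ne i}(x-b_l)=(x-x_-)(x-x_+).$$

Thus $p(M)=\Gamma(p)w_\xi(M)$.

Choose a nonzero $y\in\mathcal T\cap f_1^\perp$, scaled so that $u=(\xi I+B)y$ has norm one. Then $u=Qu$, and (4.3) is an equality for $K=\xi I+B$. The solutions of $(\beta I-B)z=u$ form a line parallel to $f_1$. This line meets $\mathcal T$ because $n_1\ne0$, so (4.3) is also an equality for $K=\beta I-B$. Since $w_\xi(\pm1)=1$, both inequalities in (4.4) are equalities. Hence $\int p\,d\nu=\Gamma(p)$.

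*Step 3: realization by low-rank tensors.* Apply Step 2 to whichever of $\pm p$ has the larger $\Gamma$. This value is positive by (4.5) and Step 1.

First take rank-one truncation of square matrices of size $\max\{m,3\}$, and put $\psi_j=E_{11}$. Then $\mathcal T_j$ is spanned by the other matrix units in the first row and column. Map $\mathbb R^3$ isometrically onto

$$\mathcal E=\begin{cases}\operatorname{span}\{E_{21},E_{12},E_{22}\},&\dim\mathcal T=2,\\ \operatorname{span}\{E_{21},E_{22},E_{23}\},&\dim\mathcal T=1.\end{cases}$$

Choose the isometry so that $\mathcal T$ goes to $\mathcal E\cap\mathcal T_j$, $Pf_1$ to a multiple of $E_{21}$, and $(I-P)f_1$ to a multiple of $E_{22}$. The image $\psi_1$ of $f_1$ lies in one row, so it has rank one.

Transport $B$ to $\mathcal E$ and set $B\psi_j=\beta_j\psi_j$. Assign the other $m-2$ wanted eigenvalues to $E_{33},\dots,E_{mm}$, and set $B=0$ on the orthogonal complement of all these vectors. The space $\mathcal E$ is invariant under $B$, $Q$ and $P_j$, so $\rho_j\ge\rho_j^*$.

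For general $d$ and $\boldsymbol r$, fix a unit tensor $\omega$ of TT-rank $\boldsymbol r$. Let $X\boxtimes\omega$ be the tensor product in which the two indices of $X$ are merged with the first two modes of $\omega$. Singular values of unfoldings multiply. Hence $\mathfrak T_{\boldsymbol r}(X\boxtimes\omega)=\mathfrak T_1(X)\boxtimes\omega$ whenever $X$ is close enough to a given rank-one matrix. The isometry $X\mapsto X\boxtimes\omega$ therefore transports the example, with $B$ extended by zero. $\square$

The proof gives two convenient estimates. First, $\Gamma(p)$ is at least the right-hand side of (4.5) for every $x$. Second, (4.3) implies $\int\gamma(\beta-x)^{-1}d\nu\le1$. Together with Step 2, this shows that for $\alpha,\alpha'\ge0$,

$$p(x)\le\alpha+\frac{\alpha'\gamma}{\beta-x}\ \text{ on }[-1,\beta)\quad\Longrightarrow\quad\Gamma(p)\le\alpha+\alpha'. \tag{4.7}$$

### 4.3. Chebyshev filters

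These estimates give $\Gamma(-c_k)\le1\le\Gamma(c_k)$. Thus $\rho_j^*=\Gamma(c_k)/c_k(\beta_j)$, and $\Gamma(c_k)$ is exactly the worst-case factor lost to truncation. For $\Lambda\ge1$, define

$$g(\Lambda)=\max_{0\le s\le1}\big(\Lambda s-(\Lambda-1)s^2\big)=\begin{cases}1,&\Lambda\le2,\\[2pt] \dfrac{\Lambda^2}{4(\Lambda-1)},&\Lambda\ge2.\end{cases}$$

**Theorem 4.2.** *(a) $\Gamma(c_1)=g(\beta_1)$.*

*(b) $\Gamma(c_2)=1$ if $\beta_1^2\le3/2$.*

*(c) For fixed $k\ge3$, as $\gamma_1\to0$,*

$$\Gamma(c_k)=1+\frac{k^2\gamma_1}{R_k}+o(\gamma_1),\qquad R_k=\Big(1+\sec\frac\pi k\Big)^2 .$$

*Consequently, fix $k\ge3$ and the ratio $\gamma_1/\gamma_m$, and let $\gamma_1$ be sufficiently small. If $\gamma_1/\gamma_m<R_k$, then Algorithm 1 converges locally for every matrix satisfying (E). If $\gamma_1/\gamma_m>R_k$, then it is unstable for some matrix satisfying (E).*

*Proof.* (a) If $\beta\le2$, apply (4.7) to $x\le1-\gamma+\gamma^2/(\beta-x)$. If $\beta\ge2$, apply it to $x\le\beta^2/(4(\beta-x))$. The matching lower bounds are (4.5) at $x=1$ and at $x=\beta/2$.

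(b) Choose $\xi$ with $\gamma(\xi+1)=1/2$. The hypothesis gives $\xi\ge\beta$. The concave function $h(x)=(\beta-x)(\xi+x)$ then satisfies $h(-1)\ge h(1)=1/2$. So $h\ge1/2$ on $[-1,1]$ and $h\le1/2$ on $[1,\beta]$. It follows that $w_\xi-c_2=(x^2-1)(1/h-2)\ge0$.

(c) Put $\tau=1/(1+\cos(\pi/k))<1$, so that

$$(1-\tau)^2=\tau^2\cos^2(\pi/k)=1/R_k .$$

Choose $\xi+1=2/(\tau^2k^2\gamma)$. By (4.6), it suffices to show that both $F_+(\xi)$ and $F_-(\xi)$ have the stated expansion. Uniformly in $x$,

$$w_\xi(x)-1=\tau^2k^2\gamma\,\frac{x^2-1}{2(\beta-x)}\,\big(1+O(\gamma)\big). \tag{4.8}$$

On $[-1,\beta)$ we have $w_\xi\ge1-O(\gamma)$ and $c_k\le1+O(\gamma)$. So both functions are $1+O(\gamma)$ wherever $c_k\ge w_\xi$. Hence $F_\pm-1$ equals $1+O(\gamma)$ times the maximum of $c_k-w_\xi$ on the corresponding interval.

Write $x=\beta-s\gamma$. Since $c_k'(1)=k^2$, (4.8) gives

$$c_k(x)-w_\xi(x)=k^2\gamma(1-s)\Big(1+\eta_1-(1+\eta_2)\frac{\tau^2}s\Big),\qquad \eta_i=O(\gamma+|x-1|). \tag{4.9}$$

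The interval $[1,\beta)$ corresponds to $0<s\le1$. There $(1-s)(1-\tau^2/s)$ has maximum $(1-\tau)^2$, attained at $s=\tau$. This gives the expansion of $F_+$.

On $[-1,1]$, the inequality $c_k\ge w_\xi$ can hold only within $o(1)$ of the points $x_l=\cos(2\pi l/k)$, $0\le l\le k/2$, at which $c_k=1$. Near $x_0=1$ we have $s\ge1$, and (4.9) is nonpositive. Near $x_l$ with $l\ge1$, (4.8) shows that the maximum of $c_k-w_\xi$ is $\tau^2k^2\gamma(1+x_l)/2+o(\gamma)$. The largest value occurs for $l=1$, where $(1+x_1)/2=\cos^2(\pi/k)$. This gives the expansion of $F_-$.

The last assertion follows from Theorem 4.1 and $c_k(\beta_j)=1+k^2\gamma_j+O(\gamma^2)$. $\square$

The thresholds are $R_3=9$, $R_4\approx5.83$, $R_6\approx4.64$ and $R_8\approx4.34$. If $\lambda_1,\dots,\lambda_m,a$ are equally spaced, then $\gamma_1/\gamma_m=m$. For small gaps, five such eigenvalues already permit instability at degree six.

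These are worst-case statements. The next result describes the effect of the degree for a given matrix. Let $\hat\beta_j$ be the maximum of $1$ and those eigenvalues of $M_j$ that have an eigenvector outside $\mathcal W$.

**Theorem 4.3.** *Under (E), the filter $c_k$ satisfies $\rho_j\le c_k(\hat\beta_j)/c_k(\beta_j)$. In particular, $\rho_j<1$ for all $k\ge1$ if $\hat\beta_j<\beta_j$. If $\hat\beta_j>\beta_j$, then $\rho_j\to\infty$ as $k\to\infty$.*

*Proof.* Eigenvectors of $M_j$ in $\mathcal W$ are orthogonal to every $u=Qu$. Hence the measure $\nu$ is supported on $[-1,\hat\beta_j]$, which gives the upper bound.

If $\hat\beta_j>\beta_j$, take a unit eigenvector $e\notin\mathcal W$ for $\hat\beta_j$, and let $u=Qe/\|Qe\|$. Since $c_k\ge-1$ on $[-1,\infty)$, we have $\int c_k\,d\nu\ge\|Qe\|^2c_k(\hat\beta_j)-1$. Finally, $c_k(\hat\beta_j)/c_k(\beta_j)\to\infty$. $\square$

The ground state always has $\rho_1<1$. For an excited state, note that the Hessian of $\langle v,Bv\rangle$ on the unit tensors of rank $\boldsymbol r_j$ is $2(M_j-\beta_jI)$ at $\psi_j$. If $\mathcal T_j\cap\mathcal W=\{0\}$, the condition $\hat\beta_j<\beta_j$ therefore says that $\psi_j$ is a nondegenerate local minimizer of the energy $\langle v,Av\rangle$ on this set. Apart from borderline cases, such an excited state survives high degrees exactly when it is a trap for fixed-rank energy minimization.

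If every $\psi_i$ lies either in $\mathcal T_j$ or in $\mathcal T_j^\perp$, then $\hat\beta_j=1$ and the classical bound holds. This is the case for Kronecker sums with simple wanted eigenvalues. It also holds for spin-$1/2$ chains whose wanted states are the polarized state and states with one flipped spin and rank two at every cut. The Laplacian and the ferromagnetic Heisenberg chain tested in [3] have this kind of structure, which suggests why those experiments show no instability.

### 4.4. Overestimated ranks

We now drop (E), so the iteration need not be differentiable. If the filter is truncated only once, the bound of Theorem 4.2(a) persists. This covers the unfiltered iteration.

**Theorem 4.4.** *Suppose that each $\psi_j$ has TT-rank at most $\boldsymbol r_j$, and replace step 1 by $z_j=\mathfrak T_{\boldsymbol r_j}(p(B)v_j)$. Normalize $\max_{[-1,1]}|p|=1$, and put $\Lambda=\max\{1,|p(\beta_1)|,\dots,|p(\beta_m)|\}$. Then the Ritz vectors $y_j,y_j'$ of consecutive iterations satisfy*

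$$\|y_j'-\psi_j\|\le\frac{g(\Lambda)}{|p(\beta_j)|}\|y_j-\psi_j\|+O(\epsilon^2),\qquad \epsilon=\max_i\|y_i-\psi_i\|\to0 .$$

*Proof.* The $y_j$ are the Ritz vectors of their own span, so Lemma 3.1 gives $y_j=\psi_j+Qy_j+O(\epsilon^2)$. Put $F=p(B)$. Applying Lemma 2.1(b) twice and then Lemma 3.1, we find orthogonal projectors $\Pi,\Pi'$ with

$$y_j'-\psi_j=\frac{Q\Pi'F\Pi Qy_j}{p(\beta_j)}+O(\epsilon^2).$$

Let $u=Qu$ be a unit vector, and put $s=\|\Pi u\|^2$. Then $\|Q\Pi u\|\ge\langle u,\Pi u\rangle=s$. Since $|F|\preceq\Lambda I-(\Lambda-1)Q$,

$$\langle\Pi u,|F|\Pi u\rangle\le\Lambda s-(\Lambda-1)s^2\le g(\Lambda).$$

The same holds for $\Pi'$. By the Cauchy–Schwarz inequality, $\|Q\Pi'F\Pi Q\|\le g(\Lambda)$. $\square$

For fixed $k$ and small gaps, $g(c_k(\beta_1))=1$. The instability in Theorem 4.2(c) is therefore caused by the truncations inside the recurrence.

The example of Section 4.1 is cured by raising the rank to two. In high dimension, however, no fixed amount of spare rank prevents the same amplification.

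**Theorem 4.5.** *Let $k\in\{1,3\}$, let $\rho$ be the spectral radius of $J_2$ in (4.1), and let $r\ge3$. For sufficiently large $d$, there are a matrix $B$ with wanted eigenvalues $\beta_1,\beta_2$ and a tensor $\delta\neq0$ with the following properties. The wanted eigenvectors have TT-ranks at most $3$. Algorithm 1 with filter $c_k$ and all truncation ranks equal to $r$, started from $\psi_1$ and the normalization of $\psi_2+\epsilon\delta$, satisfies*

$$v_2^{(i)}=\psi_2+\epsilon\rho^i\delta+o(\epsilon)$$

*as $\epsilon\to0$, for every fixed number $i$ of iterations.*

*Proof.* Index each mode by $0,\dots,r$, and write $|i_1\cdots i_d\rangle$ for the coordinate tensors. Let $h_\mu$ be the coordinate tensor with ones in positions $\mu,\mu+1$ and zeros elsewhere. Transport the example of Section 4.1 by the isometry

$$E_{11}\mapsto|0\cdots0\rangle,\qquad E_{21}\mapsto|10\cdots0\rangle,\qquad E_{12}\mapsto\frac{\sum_{l=2}^r|l\cdots l\rangle}{\sqrt{r-1}},\qquad E_{22}\mapsto\frac{\sum_{\mu=1}^{d-1}h_\mu}{\sqrt{d-1}},$$

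and extend $B$ by zero. We keep the names $E_{il}$ for the images. Each unfolding of $\psi_1$ is supported on one row, one column and one further entry, so its rank is at most $3$. Thus $v_1=\psi_1$ throughout the iteration. Let $\delta\in\operatorname{span}\{E_{12},E_{21}\}$ be the positive Perron eigenvector of $J_2$.

Consider an unfolding of $\alpha\psi_2+\epsilon X+o(\epsilon)$ with $\alpha\ne0$. Let $X_N$ be the part of $X$ outside the row and column of $\psi_2$. Removing the leading singular triplet leaves $\epsilon X_N+o(\epsilon)$. To first order, rank-$r$ truncation therefore replaces $X_N$ by its best approximation of rank at most $r-1$, provided that this approximation is unique.

Let $X=x_1E_{12}+x_2E_{21}+x_3E_{22}$. At cut $\mu$, the matrix $X_N$ has $r-1$ entries $x_1/\sqrt{r-1}$ and one entry $x_3/\sqrt{d-1}$, all in distinct rows and columns. This remains true after the terms $h_1,\dots,h_{\mu-1}$ have been deleted. If $x_1\ne0$ and $d$ is large, the last entry is the smallest in modulus, and the term $h_\mu$ is deleted. A full TT-SVD sweep thus removes exactly $x_3E_{22}$, as $P_2$ does in Section 4.1.

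Starting from $\delta$, the values of $x_1$ met in one iteration are first entries of the vectors $c_l(M_2)\delta$, $M_2c_{l-1}(M_2)\delta$ and $J_2\delta$, with $1\le l\le k$. These are all positive. So for large $d$, one iteration maps the first-order error $\delta$ to $\rho\delta$. The same $d$ then works for all later iterations. $\square$

## 5. Computational cost and implementation

We return to assumption (E). A filter of degree $k$ with factor $\rho_j<1$ spends $k/\log(1/\rho_j)$ matrix-vector products per vector for each unit decrease in the logarithm of the error. We call this number its cost.

Suppose that $p(1)=1$ and that all zeros of $p$ are real and less than $1$. Factoring $p$ shows that

$$p(1+t)\le e^{p'(1)t}\quad\text{to the right of the largest zero.} \tag{5.1}$$

### 5.1. A limit on polynomial acceleration

**Theorem 5.1.** *Fix $\beta_1>\dots>\beta_m>1$ and $j\ge2$. There is a single matrix satisfying (E) for which $\rho_j\ge1-\gamma_j/\gamma_1$ for every filter of every degree. Moreover, every filter of degree $k$ satisfies*

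$$\rho_j^*\ge\exp\Big(-\frac{k\gamma_j}{\sqrt{\gamma_1-\gamma_j}}\Big).$$

*Proof.* In Step 3 of the proof of Theorem 4.1, use the line through $e_x$ with $x=\beta_j$. Then $p(M_j)e_x=p(\beta_j)e_x$ for every $p$. Hence

$$J_je_x=\|Qe_x\|^2e_x=(1-\gamma_j/\gamma_1)e_x .$$

This proves the first claim and gives $\log(1/\rho_j^*)\le\gamma_j/(\gamma_1-\gamma_j)$.

By (4.5), the extremal property of Chebyshev polynomials, and (5.1),

$$\rho_j^*\ge\frac{\max_{[-1,1]}|p|}{|p(\beta_j)|}\ge\frac1{c_k(\beta_j)}\ge e^{-k^2\gamma_j}.$$

The second claim follows by taking the geometric mean of the two upper bounds on $\log(1/\rho_j^*)$. $\square$

The worst-case cost is therefore at least $\sqrt{\gamma_1-\gamma_j}/\gamma_j$. For fixed $\gamma_1$ it grows like $1/\gamma_j$, as it does without a filter. This holds even if the filter is designed with knowledge of all the wanted eigenvalues.

### 5.2. Fourth-kind Chebyshev filters

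The proof of Theorem 4.2(c) depends on $c_k$ returning to the value $1$ inside $(-1,1)$. The fourth-kind polynomials

$$W_k(\cos\theta)=\frac{\sin((2k+1)\theta/2)}{\sin(\theta/2)}$$

have smaller interior extrema relative to their value at $1$. They have been used as multigrid smoothers by Lottes [9]. They satisfy the Chebyshev recurrence with $W_0=1$ and $W_1=2x+1$, so only the first step of the filter changes.

**Theorem 5.2.** *Assume (E) and $k(k+1)\gamma_1\le3/2$. With the filter $W_k$, Algorithm 1 is locally convergent, and for all $j$,*

$$\rho_j\le\frac{W_k(1)}{W_k(\beta_j)}\le\frac1{1+k(k+1)\gamma_j/3}.$$

*Proof.* Put $p=W_k/(2k+1)$ and $\kappa=p'(1)=k(k+1)/3$, so that $\kappa\gamma\le1/2$. With $t=x-1$, define

$$w(x)=1-\kappa\gamma+\frac{\kappa\gamma^2}{\beta-x}=1+\frac{\kappa t}{1-t/\gamma}.$$

To the left of the largest zero of $p$ we have $2\pi/(2k+1)\le\theta\le\pi$. There $\sin(\theta/2)\ge\theta/\pi$ gives $|p|\le1/2\le w$. Between that zero and $\beta$, (5.1) and $\kappa\le1/\gamma$ give

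$$0\le p\le e^{\kappa t}\le1+\frac{\kappa t}{1-\kappa t}\le w .$$

Thus $\Gamma(\pm p)\le1$ by (4.7). Finally, $p(\beta_j)\ge1+\kappa\gamma_j$ because $p$ is convex on $[1,\infty)$. $\square$

If $\gamma_1\le3/4$, the largest permitted degree is of order $\gamma_1^{-1/2}$, and the cost is $O(\sqrt{\gamma_1}/\gamma_j)$. When $\gamma_j\le\gamma_1/2$, Theorem 5.1 shows that this is optimal up to an absolute constant.

### 5.3. Deflation inside the filter

To recover the classical rate, the iteration itself must change. Let $(\vartheta_i,\tilde y_i)$ be the Ritz pairs of $B$ in $\operatorname{span}\{v_1,\dots,v_m\}$. Keep the $\tilde y_i$ as untruncated combinations of the $v_l$. When filtering $v_j$, replace $B$ in (3.1) by the Hotelling deflation [14]

$$B_j=B-\sum_{i\ne j}\vartheta_i\tilde y_i\tilde y_i^T .$$

Each product with $B_j$ requires $m$ extra TT inner products, and adds $m$ summands to the tensor being truncated.

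**Theorem 5.3.** *Under (E), the deflated iteration has a block diagonal derivative at $(\psi_1,\dots,\psi_m)$, and for every filter its blocks satisfy*

$$\rho_j\le\frac{\max_{[-1,1]}|p|}{|p(\beta_j)|}.$$

*In particular, it is locally convergent for every Chebyshev degree.*

*Proof.* Let all errors be $O(\epsilon)$. By Lemma 3.1, $\langle\tilde y_i,\psi_j\rangle=O(\epsilon^2)$ for $i\ne j$. Hence, for a fixed scalar $\alpha$ and for $e\perp\psi_j$ of size $O(\epsilon)$,

$$B_j(\alpha\psi_j+e)=\alpha\beta_j\psi_j+QBQe+O(\epsilon^2).$$

The proof of Theorem 3.2 now applies with $M_j$ replaced by the compression of $QBQ$ to $\mathcal T_j$. The spectrum of this compression lies in $[-1,1]$. $\square$

## 6. Conclusions

Exactly representable eigenvectors need not attract rank-truncated subspace iteration. For real symmetric matrices with simple wanted eigenvalues and exact truncation ranks, we determined the worst-case local factor of every polynomial filter. For Chebyshev filters of degree $k\ge3$, this gives the small-gap stability threshold $\gamma_1/\gamma_m=(1+\sec(\pi/k))^2$. In the same setting, a fourth-kind filter of limited degree guarantees local convergence, and deflation inside the filter restores the classical rate.

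The results are local, and they do not say how often the instability occurs for physical Hamiltonians. For overestimated ranks we showed that the amplification can persist, but we proved an upper bound only when the filter is truncated once. Multiple wanted eigenvalues and nonsymmetric matrices are not covered.

## Appendix A. Proof of Lemma 2.1

(a) Let $U_\mu$ and $V_\mu$ be the orthogonal projectors onto the column and row spaces of the $\mu$th unfolding of $\phi$. They act on the first $\mu$ and the last $d-\mu$ modes, respectively. Put $U_0=I$. As operators on tensors, the $U_\mu$ have decreasing ranges and the $V_\mu$ have increasing ranges.

Near a matrix of rank exactly $r_\mu$, the truncated SVD is smooth, and its derivative is $D_\mu=U_\mu+(I-U_\mu)V_\mu$ [16]. This operator fixes the range of $V_l$ for $l<\mu$, and

$$D_\mu U_{\mu-1}=U_\mu+(U_{\mu-1}-U_\mu)V_\mu .$$

By induction,

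$$D_{d-1}\cdots D_1=U_{d-1}+\sum_{\mu=1}^{d-1}(U_{\mu-1}-U_\mu)V_\mu .$$

By [10], the right-hand side is the orthogonal projector onto the tangent space at $\phi$ of the manifold $\mathcal M_{\boldsymbol r}$ of [6].

(b) Let $x_0=\phi+e$, let $x_\mu$ be the tensor after step $\mu$, and put $g_\mu=x_{\mu-1}-x_\mu$. Since $\phi$ is a competitor in each best approximation, $\|g_\mu\|\le\|x_{\mu-1}-\phi\|$. Hence all $g_\mu$ and $x_\mu-\phi$ are $O(\|e\|)$.

Let $\Phi$, $X$ and $G$ be the $\mu$th unfoldings of $\phi$, $x_\mu$ and $g_\mu$. We have $X^TG=0$, $GX^T=0$ and $\Phi=\Phi\Phi^+\Phi$. Therefore

$$\langle\Phi,G\rangle=\langle(\Phi-X)\Phi^+(\Phi-X),G\rangle=O(\|e\|^3).$$

Each step projects onto the retained left singular vectors, and these projections have nested ranges. So $x_{d-1}$ is orthogonal to $x_0-x_{d-1}$. With $f=x_{d-1}-\phi$, it follows that

$$\langle f,e-f\rangle=-\sum_\mu\langle\phi,g_\mu\rangle=O(\|e\|^3).$$

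Thus $\|f-e/2\|=\|e\|/2+O(\|e\|^2)$. So $f$ lies within $O(\|e\|^2)$ of a point $f'$ on the sphere with center $e/2$ and radius $\|e\|/2$. Such a point satisfies $\langle f',e-f'\rangle=0$. Hence $f'=\Pi e$, where $\Pi$ is the orthogonal projector onto the span of $f'$. $\square$
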